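# Boundary-Invexity Characterizes Kuhn–Tucker Invexity in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinear program is KT-invex when all of its Karush–Kuhn–Tucker (KKT) points are global optimizers. Bestuzheva and Hijazi characterized this property by a local condition, boundary-invexity, for bounded connected problems in two variables with a concave analytic objective and linearly independent active gradients. They left higher dimensions open. We prove the characterization in every dimension $n$, with a condition that examines at most $n-1$ constraints at a time. The data need only be continuously differentiable and the objective pseudoconcave. At each feasible point it is enough that a local error bound holds, or that no $n-1$ active gradients are positively dependent. In the plane, boundedness can be dropped as well. Examples show that neither occurrence of $n-1$ can be lowered, that Abadie's condition cannot replace the error bound, and that a boundedness assumption is needed for every $n\ge3$. As applications, we give a criterion for connectedness of the feasible set and remove a constraint qualification from a result on Optimal Power Flow.

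## Notations

| Symbol | Meaning |
|---|---|
| $\partial S$, $\operatorname{cl}S$, $\operatorname{conv}S$ | boundary, closure and convex hull of $S$ |
| $x\cdot y$, $\lVert x\rVert$ | Euclidean inner product and norm |
| $\operatorname{dist}(x,S)$ | distance from $x$ to $S$ |
| $[x,y]$, $(x,y]$ | closed and half-open segments |
| $e^\perp$ | subspace orthogonal to $e$ |
| $a^+$ | $\max\{a,0\}$, componentwise for vectors |
| continuum | nonempty compact connected set |

## 1 Introduction

Local solvers for nonlinear programs look for KKT points. In a convex program such a point is globally optimal, and it is useful to know which non-convex programs offer the same guarantee.

**Definition 1** ([13]). A problem is *KT-invex* if all of its KKT points are global optimizers.

Mangasarian [12] and Hanson [8] gave sufficient conditions for this property, and Martin [13] gave an exact one. These conditions compare pairs of points that may be far apart. Bestuzheva and Hijazi [4] proposed a local condition, boundary-invexity, which inspects the stationary points of the objective on the zero set of each non-convex constraint. Their main theorem states that boundary-invexity implies KT-invexity under the following assumptions:

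- there are two variables;
- the objective is concave and real analytic, and the constraints are $C^2$;
- the feasible set is connected and bounded;
- the linear independence constraint qualification (LICQ) holds on its boundary.

They name the $n$-dimensional case and criteria for connectedness as open directions.

The closest results in higher dimensions come from critical point theory. Building on the mountain pass theorem [2], Pucci and Serrin [17] showed that if a $C^1$ function satisfies the Palais–Smale condition and all of its critical points are local minima, then they are all global minima. Thoma, Shen and He [19] used Katriel's topological mountain pass theorem [10] to prove that invex functions which increase at infinity have connected sublevel sets. Both results concern unconstrained problems. For constrained problems, deformation of level sets is classical under compactness together with LICQ [9] or the Mangasarian–Fromovitz qualification (MFCQ); see [6, 7]. That theory already produces a KKT saddle point between two nondegenerate local optimizers, and we do not claim this principle as new. Other guarantees rely on special structure, such as an exact convex relaxation [20] or a particular semidefinite form [16].

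We prove that boundary-invexity, tested on sets of at most $n-1$ constraints, characterizes KT-invexity on connected feasible sets in every dimension (Theorem 4). The theorem also reaches two situations that the classical deformation arguments do not cover.

1. *MFCQ may fail.* At each feasible point we require either a local error bound or that no $n-1$ active gradients be positively dependent. The feasible set can have cusps and pinch points, and local optimizers need not be KKT points. A variant for approximate KKT points needs no constraint qualification (Corollary 1).
2. *In the plane, compactness may fail.* No growth condition or Palais–Smale condition takes its place. Thus, even for two variables, we remove boundedness and analyticity from the theorem of [4], and we replace LICQ by the requirement that active gradients be nonzero.

Section 2 defines boundary-invexity in $n$ dimensions and relates it to local optimality. Section 3 describes the feasible set near degenerate points. Section 4 passes from local to global optimality when superlevel sets are bounded, and Section 5 does so for unbounded planar problems. Section 6 contains the main theorem and the examples showing that it is sharp. Section 7 gives applications and Section 8 concludes.

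## 2 Conditions for Kuhn–Tucker invexity in $n$ dimensions

Let $n\ge2$ and $f,g_1,\dots,g_m\in C^1(\mathbb R^n)$. We study

$$
\max\ f(x)\quad\text{s.t.}\quad g_i(x)\le0,\quad i=1,\dots,m. \tag{NLP}
$$

Write $F$ for the feasible set, $F_t=\{x\in F:f(x)\ge t\}$ for its superlevel sets, and $A(x)=\{i:g_i(x)=0\}$ for the active set. A point $x\in F$ is a *KKT point* if

$$
\nabla f(x)=\sum_{i\in A(x)}\mu_i\nabla g_i(x)\quad\text{for some }\mu_i\ge0.
$$

Local maximizers are always relative to $F$ and need not be strict.

The function $f$ is *pseudoconcave* if $f(y)>f(x)$ implies $\nabla f(x)\cdot(y-x)>0$. Differentiable concave functions are pseudoconcave. A pseudoconcave function has convex superlevel sets in $\mathbb R^n$, and $f(y)>f(x)$ implies $f>f(x)$ on $(x,y]$; see [12]. We assume pseudoconcavity only where it is stated.

### 2.1 Boundary-invexity

For a set $I$ of constraint indices, consider

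$$
\min\ f(x)\quad\text{s.t.}\quad g_i(x)=0,\quad i\in I. \tag{NLP$_I$}
$$

Its KKT points are its feasible points satisfying $\nabla f(x)+\sum_{i\in I}\lambda_i\nabla g_i(x)=0$ for some real multipliers $\lambda_i$.

**Definition 2.** Problem (NLP) is *boundary-invex of order $k$* if the following holds whenever $|I|\le k$ and some $g_i$, $i\in I$, is non-convex. Each KKT point $x$ of (NLP$_I$) at which the gradients $\nabla g_i(x)$, $i\in I$, are linearly independent has at least one of these properties:

1. $x\notin F$;
2. some multiplier $\lambda_i$ is non-negative;
3. $x$ is a local maximizer of (NLP).

We call (NLP) *boundary-invex* if it is boundary-invex of order $n-1$.

For $n=2$ only single constraints occur, and this is the condition of [4]. The independence requirement then discards only points with $\nabla f(x)=0$, which maximize a concave $f$ anyway.

### 2.2 Local optimality of KKT points

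**Lemma 1.** *Let $f$ be pseudoconcave. Then (NLP) is boundary-invex if and only if every KKT point is a local maximizer. In particular, KT-invexity implies boundary-invexity.*

*Proof.* A KKT point of (NLP$_I$) that fails properties 1 and 2 is a KKT point of (NLP), with $\mu_i=-\lambda_i$. This proves the "if" part.

Conversely, let $x$ be a KKT point of a boundary-invex problem. By Carathéodory's theorem for cones, there is $I\subset A(x)$ with linearly independent gradients such that $\nabla f(x)=\sum_{i\in I}\mu_i\nabla g_i(x)$ and all $\mu_i>0$. There are three cases.

1. All $g_i$, $i\in I$, are convex, or $I$ is empty. For $y\in F$ and $i\in I$ we have $\nabla g_i(x)\cdot(y-x)\le0$. Hence $\nabla f(x)\cdot(y-x)\le0$, and so $f(y)\le f(x)$.
2. $|I|=n$. Suppose that $x_k\to x$ in $F$ with $f(x_k)>f(x)$, and let $d$ be a cluster point of $(x_k-x)/\|x_k-x\|$. Then $\nabla f(x)\cdot d\ge0$, while $\nabla g_i(x)\cdot d\le0$ for $i\in I$. All these products must vanish. This is impossible, since the gradients form a basis and $\|d\|=1$.
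3. Otherwise Definition 2 applies to $I$ and $x$, and only property 3 can hold. ∎

### 2.3 Regular points

A finite family of vectors is *positively dependent* if its convex hull contains $0$. MFCQ holds at $x\in F$ when the family of active gradients is not positively dependent.

**Definition 3.** A point $x\in F$ is *regular* if at least one of the following holds.

- **(R1)** There is $\kappa>0$ such that $\operatorname{dist}(z,F)\le\kappa\|g^+(z)\|$ for all $z$ near $x$.
- **(R2)** No family $(\nabla g_i(x))_{i\in I}$ with $I\subset A(x)$ and $|I|\le n-1$ is positively dependent.

Different points may satisfy different alternatives. LICQ implies MFCQ, and MFCQ implies the error bound (R1) by Robinson's theorem [18]. Interior points of $F$ satisfy (R1) trivially. Thus every feasible point is regular under the assumptions of [4].

Robinson's theorem also gives (R1) for systems with equations that satisfy the usual MFCQ, when each equation is written as two inequalities. Such problems are therefore covered too. For $n=2$, condition (R2) says only that active gradients are nonzero.

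## 3 Local structure of the feasible set

We use two standard facts.

**(T1)** If $C_1,C_2,\dots$ are continua in a bounded subset of $\mathbb R^n$ and have a common point, then
$$\limsup C_k=\bigcap_N\operatorname{cl}\bigcup_{k\ge N}C_k$$
is a continuum. Indeed, it is a decreasing intersection of continua.

**(T2)** Let $\varphi$ be $C^1$ on an open set $W\subset\mathbb R^n$, and let $\|\nabla\varphi\|\ge\delta>0$ on a compact set $K\subset W$. There is a continuous flow on $\mathbb R^n$, of speed at most $1$, which fixes all points outside $W$. Along its trajectories in $W$ the function $\varphi$ does not decrease, and it increases at rate at least $\delta/2$ while the trajectory is in $K$.

To obtain (T2), cover $K$ by finitely many balls in $W$, on each of which a constant unit vector $v$ satisfies $\nabla\varphi\cdot v\ge\delta/2$. Combine these vectors using smooth non-negative functions, compactly supported in the balls, whose sum is at most $1$ and equals $1$ on $K$.

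### 3.1 Points without an error bound

**Definition 4.** Let $\ell$ be continuous. The set $F$ is a *tube along $\ell$ at $x\in F$* if $x$ has a compact neighborhood $T$ in $F$ such that $T\cap\{\ell=\ell(x)\}=\{x\}$ and every slice $T\cap\{\ell=s\}$ is connected or empty.

By compactness, the sets $T(\eta)=\{z\in T:|\ell(z)-\ell(x)|\le\eta\}$ shrink to $x$ as $\eta\downarrow0$. For small $\eta$ they therefore lie in the interior of $T$ relative to $F$.

**Lemma 2.** *Let $x$ be a non-isolated point of $F$ that satisfies (R2) but not (R1). There is a unit vector $e$ such that:*

1. *the cone generated by the active gradients at $x$ contains $e^\perp$;*
2. *$F$ is a tube at $x$ along every $C^1$ function $\ell$ with $\nabla\ell(x)\cdot e\ne0$.*

*Proof.* Put $a_i=\nabla g_i(x)$, and call $I\subset A(x)$ dependent if $(a_i)_{i\in I}$ is positively dependent. Since (R1) fails, MFCQ fails, so $A(x)$ is dependent. Choose $x_k\to x$ in $F\setminus\{x\}$, and let $e$ be a cluster point of $(x_k-x)/\|x_k-x\|$. Then $a_i\cdot e\le0$ for all $i\in A(x)$.

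Let $J$ be any minimal dependent set, so that $\sum_{i\in J}\alpha_ia_i=0$ with all $\alpha_i>0$. This relation forces $a_i\cdot e=0$ for $i\in J$. It also shows that the cone generated by these vectors equals their span. Up to scaling it is their only linear relation, because a second one could be used to cancel a coefficient while keeping the others non-negative. The span therefore has dimension $|J|-1$, which is at least $n-1$ by (R2). Hence the cone is $e^\perp$. This proves statement 1.

**Coordinates.** Let $I_0=\{i\in A(x):a_i\cdot e=0\}$, which is a dependent set. By the preceding paragraph, there is $\sigma>0$ such that every nonempty $I\subset I_0$ satisfies

$$
\begin{aligned}
&\max_{i\in I}a_i\cdot v\ge2\sigma\|v\|\quad\text{for all }v\in e^\perp, &&\text{if $I$ is dependent},\\
&\operatorname{dist}\big(0,\operatorname{conv}\{a_i:i\in I\}\big)\ge2\sigma, &&\text{otherwise}.
\end{aligned}\tag{1}
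$$

Let $s=\ell(z)-\ell(x)$, and let $w$ be the orthogonal projection of $z-x$ onto $e^\perp$. Since $\nabla\ell(x)\cdot e\neq0$, the pair $(s,w)$ is a $C^1$ coordinate system near $x$. In these coordinates,

$$
\partial_sg_i(0,0)=\frac{a_i\cdot e}{\nabla\ell(x)\cdot e}\quad(i\in A(x)),\qquad \nabla_wg_i(0,0)=a_i\quad(i\in I_0).
$$

Fix $r>0$ so small that, for $|s|\le r$ and $\|w\|\le r$, the coordinates are valid, the constraints outside $A(x)$ hold strictly, and $\|\nabla_wg_i-a_i\|\le\sigma$ for $i\in I_0$. In this region, (1) and the mean value theorem give

$$
\max_{i\in I}\,[g_i(s,w')-g_i(s,w)]\ge\sigma\|w'-w\|\quad\text{for every dependent }I\subset I_0. \tag{2}
$$

**The slices are small.** Define

$$
D_s=\{w:\|w\|\le r,\ g_i(s,w)\le0\ \text{for all }i\in I_0\},\qquad \omega(s)=\max_{i\in I_0}|g_i(s,0)|=o(|s|).
$$

Taking $I=I_0$ and $w=0$ in (2) shows that $D_s$ lies in the ball $E_s=\{\|w\|\le\omega(s)/\sigma\}$. In particular, $D_0=\{0\}$.

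For $i\in A(x)\setminus I_0$ we have $g_i(s,w)=s\,\partial_sg_i(0,0)+o(|s|)$ uniformly for $w\in E_s$, and $\partial_sg_i(0,0)\ne0$. For small $s\ne0$, each such constraint therefore holds everywhere on $E_s$ or nowhere on it. So the slice of $F$ at height $s$ is either $D_s$ or empty.

**The slices are connected.** Suppose that $D_s\ne\emptyset$, and put $p_s(w)=\frac12\sum_{i\in I_0}g_i^+(s,w)^2$. We claim that $\nabla p_s(w)\ne0$ whenever $\|w\|\le r$ and $p_s(w)>0$.

Otherwise, with $I=\{i\in I_0:g_i(s,w)>0\}$, the convex hull of the vectors $\nabla_wg_i(s,w)$, $i\in I$, contains $0$. By the second line of (1), $I$ must be dependent. Applying (2) with $w'\in D_s$ gives $g_i(s,w')\ge g_i(s,w)>0$ for some $i\in I$. This contradiction proves the claim.

As $s\to0$, the number $b_s=\max_{E_s}p_s$ tends to $0$. By (2), for small $s$ we have $p_s\ge\frac12(\sigma r-\omega(s))^2>b_s$ on the sphere $\|w\|=r$. Fix such an $s$. The compact set $\{\|w\|\le r:1/k\le p_s\le b_s\}$ then lies in $W=\{\|w\|<r:p_s>0\}$.

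Apply (T2) to $-p_s$ and this compact set, in the space $e^\perp$. After a sufficiently long time, the flow takes $E_s$ to a continuum $C_k$ with
$$D_s\subset C_k\subset\{\|w\|\le r:p_s\le1/k\}.$$
Thus $D_s=\limsup C_k$, which is connected by (T1).

For small $\eta$, the set $T=F\cap\{|s|\le\eta,\ \|w\|\le r\}$ satisfies Definition 4. ∎

### 3.2 Feasible arcs

**Lemma 3.** *If every feasible point is regular, then any two distinct points in a connected component $G$ of $F$ are joined by an arc in $G$.*

*Proof.* We may assume that $G$ has more than one point. The set $G$ is closed, and a complete, connected, locally connected metric space is arcwise connected (the Mazurkiewicz–Moore–Menger theorem [11, §50]). It therefore suffices to show that every $x\in G$ has arbitrarily small connected neighborhoods in $G$.

1. *Condition (R1) holds at $x$.* For $a,b\in F$ tending to $x$, continuity of the gradients gives $g_i^+(\frac{a+b}2)=o(\|a-b\|)$. So there is $r>0$ such that, for $a,b\in F$ within distance $r$ of $x$, some point of $F$ lies within $\|a-b\|/6$ of their midpoint. That point is within $\frac23\|a-b\|$ of both $a$ and $b$.

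   Let $y\in F$ with $d=\|y-x\|<r/3$. Start with the segment $[x,y]$, and repeatedly insert such a point between every two consecutive vertices. The $k$th polygonal path has edges of length at most $(2/3)^kd$. Its vertices lie within $\sum_{j\le k}(2/3)^jd\le3d$ of $x$, so the construction can be continued.

   With the dyadic parametrization, consecutive paths differ by at most $(2/3)^kd/6$. They converge uniformly to a path in $F$ from $x$ to $y$ that stays within $3d$ of $x$. The union of these paths over all $y\in F$ in a small ball about $x$ is a small connected neighborhood of $x$.

2. *Condition (R1) fails at $x$.* Lemma 2 gives a tube $T$ along $\ell(z)=e\cdot(z-x)$. Each slice is contained in $G$ or disjoint from it. Put $S=\ell(T\cap G)$.

   If $0<s_1<s_2$ are small and not in $S$, then $G\cap T\cap\{s_1<\ell<s_2\}$ is open and closed in $G$. It misses $x$, so it is empty. It follows that, for small $\eta$, the set $S\cap(0,\eta]$ is either empty or all of $(0,\eta]$. The same holds to the left of $0$.

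   Thus $\ell$ maps the compact set $G\cap T(\eta)$ onto an interval with connected fibers. Hence $G\cap T(\eta)$ is connected. ∎

## 4 From local to global optimality

We now carry out a mountain pass argument. Instead of constructing a flow inside $F$, we let a continuum leave $F$ along the flow of a penalty function and recover a feasible continuum in the limit.

### 4.1 Limits of the quadratic penalty

Put $P(z)=\frac12\|g^+(z)\|^2$ and $\Phi_\rho=f-\rho P$. Both functions are $C^1$.

**Definition 5.** A point $x\in F$ is *penalty-stationary* if there are $z_k\to x$ and $\rho_k\to\infty$ with $\nabla\Phi_{\rho_k}(z_k)\to0$.

This is a special form of the approximate KKT condition of Andreani, Haeser and Martínez [3]. The next lemma collects familiar properties. Its second part is McShane's penalty argument [14].

**Lemma 4.**

1. *If a nonempty compact set $Z\subset F$ contains no penalty-stationary point, then there is $\delta>0$ such that $\|\nabla\Phi_\rho(z)\|\ge\delta$ whenever $\operatorname{dist}(z,Z)\le\delta$ and $\rho\ge1/\delta$. In particular, the penalty-stationary points form a closed set.*
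2. *Every local maximizer is penalty-stationary.*
3. *A penalty-stationary point satisfying (R1) is a KKT point.*

*Proof.* For statement 1, failure for every $\delta=1/k$ would give, by compactness, a penalty-stationary point in $Z$. Closedness follows by taking $Z$ to be a single point.

For statement 2, let $x$ maximize $f$ on $F\cap B$, where $B$ is a closed ball centered at $x$. Let $z_k$ maximize $\Phi_k(z)-\|z-x\|^2$ on $B$. Then

$$
f(z_k)-kP(z_k)-\|z_k-x\|^2\ge f(x).
$$

Every cluster point $z$ of $(z_k)$ is therefore feasible and satisfies $f(z)-\|z-x\|^2\ge f(x)$. Hence $z_k\to x$. For large $k$ the point $z_k$ is interior to $B$, so $\nabla\Phi_k(z_k)=2(z_k-x)\to0$.

For statement 3, put $\mu^k=\rho_kg^+(z_k)$. Then

$$
v_k:=\sum_i\mu^k_i\nabla g_i(z_k)\to\nabla f(x),
$$

and eventually $\mu_i^k=0$ for $i\notin A(x)$. It suffices to show that $(\mu^k)$ is bounded.

If $z_k\in F$, then $\mu^k=0$. Otherwise let $y_k$ be a point of $F$ nearest to $z_k$, and put $d_k=\|z_k-y_k\|$. Both points tend to $x$, so for some $\varepsilon_k\to0$,

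$$
g_i(z_k)\le g_i(z_k)-g_i(y_k)\le\nabla g_i(z_k)\cdot(z_k-y_k)+\varepsilon_kd_k.
$$

Multiply by $\mu_i^k$, sum over $i$, and use (R1). For large $k$ this gives

$$
\|\mu^k\|\,\|g^+(z_k)\|\le\big(\|v_k\|+\sqrt m\,\varepsilon_k\|\mu^k\|\big)\,\kappa\|g^+(z_k)\|.
$$

Hence $\|\mu^k\|\le2\kappa\|v_k\|$ for large $k$. ∎

### 4.2 Raising a continuum

**Theorem 1.** *Suppose that every $F_t$ is bounded, and that $F$ is a tube along $f$ at each penalty-stationary point that is not a local maximizer. Then:*

1. *if $a$ and $b$ lie in a continuum in $F$, they lie in a continuum in $F_t$, where $t=\min\{f(a),f(b)\}$;*
2. *a local maximizer maximizes $f$ on every continuum in $F$ that contains it.*

*Proof.* **Separating the local maximizers.** For $c\in\mathbb R$, let $U_c=\operatorname{cl}(F\cap\{f>c\})$ and $M_c=F_c\setminus U_c$. Thus $M_c$ is the set of local maximizers with value $c$.

A limit $x$ of points of $M_c$ is penalty-stationary, by Lemma 4. If $x$ were not a local maximizer, then $F$ would be a tube along $f$ at $x$. The point $x$ would then be isolated in $F\cap\{f=c\}$, which is impossible. Hence $M_c$ is closed, and

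$$
F_c\text{ is the disjoint union of the compact sets }U_c\text{ and }M_c. \tag{3}
$$

In view of (3), statement 2 follows from statement 1.

To prove statement 1, let $c$ be the supremum of the numbers $u$ such that $F_u$ contains a continuum through $a$ and $b$. Then $-\infty<c\le t$. By (T1) and boundedness of the superlevel sets, $F_c$ contains a continuum $C$ through $a$ and $b$.

Suppose that $c<t$. By (3) we have $C\subset U_c$, so $C\cap\{f=c\}$ contains no local maximizer.

**Removing the stationary points.** The penalty-stationary points in $C\cap\{f=c\}$ form a compact set. Each of them has a tube along $f$ and is therefore isolated in that set. So there are finitely many.

Let $x$ be one of them, with tube $T$. Choose $0<\eta<t-c$ so that $T(\eta)$ lies in the interior of $T$ relative to $F$, and put

$$
V=T\cap\{c\le f<c+\eta\},\qquad \Sigma=T\cap\{f=c+\eta\}.
$$

The set $V$ is open in $F_c$, and $V\cup\Sigma$ is compact. The connected set $C$ contains $x\in V$ and $a\notin V$, so it meets $\Sigma$. Since $\Sigma$ is connected, so is $C\cup\Sigma$.

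The set $C'=(C\setminus V)\cup\Sigma$ is compact, lies in $F_c$, and contains $a$ and $b$. To see that it is connected, write it as a disjoint union of compact sets $X$ and $Y$ with $\Sigma\subset X$. Then $X\cup V$ and $Y$ are disjoint compact sets covering $C\cup\Sigma$. This forces $Y=\emptyset$.

Passing from $C$ to $C'$ removes $x$ and adds no point at level $c$. After finitely many such steps, we may assume that $Z=C\cap\{f=c\}$ contains no penalty-stationary point. The set $Z$ is nonempty, by the definition of $c$.

**Raising the remaining points.** Take $\delta$ from Lemma 4 for the set $Z$. Decrease it so that $a$ and $b$ are at distance greater than $\delta$ from $Z$. For each integer $k\ge1/\delta$, apply (T2) to $\Phi_k$ with

$$
K=\{z:\operatorname{dist}(z,Z)\le\delta/2\},\qquad W=\{z:\operatorname{dist}(z,Z)<\delta\}.
$$

Let $h_k$ be the flow map at time $\delta/4$. The continua $C_k=h_k(C)$ contain $a$ and $b$ and lie in a fixed bounded set.

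Choose $0<\varepsilon\le\delta^2/8$ such that $f\ge c+\varepsilon$ on the compact set $\{z\in C:\operatorname{dist}(z,Z)\ge\delta/4\}$. For $z$ in this set,
$$\Phi_k(h_k(z))\ge\Phi_k(z)=f(z)\ge c+\varepsilon.$$
The trajectory of any other point $z\in C$ stays in $K$ up to time $\delta/4$, so $\Phi_k(h_k(z))\ge f(z)+\delta^2/8\ge c+\varepsilon$. Therefore

$$
f-kP\ge c+\varepsilon\quad\text{on }C_k,
$$

with $\varepsilon$ independent of $k$. It follows that $f\ge c+\varepsilon$ on $C_k$ and that $\max_{C_k}P\to0$. By (T1), $\limsup C_k$ is a continuum in $F_{c+\varepsilon}$ through $a$ and $b$. This contradicts the definition of $c$. ∎

**Theorem 2.** *Suppose that every $F_t$ is bounded, every feasible point is regular, and every KKT point is a local maximizer. Let $G$ be a connected component of $F$. Then every nonempty set $G\cap F_t$ is connected, and every local maximizer in $G$ maximizes $f$ on $G$.*

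*Proof.* Let $x$ be penalty-stationary but not a local maximizer. Then $x$ is not isolated in $F$ and is not a KKT point. By Lemma 4, (R1) fails at $x$, so Lemma 2 applies.

We have $\nabla f(x)\cdot e\ne0$, since otherwise the first statement of Lemma 2 would make $x$ a KKT point. By the second statement, $F$ is a tube along $f$ at $x$.

Thus Theorem 1 applies. Any two points of $G$ lie in a continuum in $F$ by Lemma 3, and both conclusions follow. ∎

Theorem 1 also gives a result without any regularity assumption. A point $x\in F$ is an *approximate KKT point* [3] if there are $z_k\to x$ and $\mu_i^k\ge0$ such that
$$\nabla f(z_k)-\sum_{i\in A(x)}\mu_i^k\nabla g_i(z_k)\to0.$$

**Corollary 1.** *Let $F$ be compact and connected. If every approximate KKT point is a local maximizer, then every approximate KKT point is a global maximizer.*

*Proof.* Penalty-stationary points are approximate KKT points, so the tube hypothesis of Theorem 1 is vacuous. The set $F$ is itself a continuum. ∎

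## 5 Unbounded problems in the plane

For $n=2$, a Jordan curve supplies the compactness that the feasible set may lack. We look for a lowest point of the infeasible region enclosed by that curve.

### 5.1 Lowest points of an infeasible region

**Lemma 5.** *Let $U$ be an open set disjoint from $F$, and let $p\in F\cap\partial U$ be regular with $\nabla f(p)\ne0$. Suppose that $p$ has a neighborhood $N$ such that $N\cap\partial U\subset F$ and $f\ge f(p)$ on $N\cap U$. Then $p$ is a KKT point. If $p$ is also a local maximizer, then all points of $\{f=f(p)\}$ near $p$ belong to $\operatorname{cl}U$.*

*Proof.* Let $A'=\{i\in A(p):\nabla g_i(p)\ne0\}$. We first show that the constraints in $A'$ describe $F$ near $p$. Under (R2) this is clear, since $A'=A(p)$. Under (R1), let $z$ be close to $p$ and satisfy these constraints, and let $y$ be a nearest point of $F$. For $i\in A(p)\setminus A'$,
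$$g_i(z)\le g_i(z)-g_i(y)=o(\|z-y\|)\quad\text{as }z\to p.$$
The error bound gives $\|z-y\|\le\frac12\|z-y\|$ for $z$ close enough to $p$. So $z\in F$.

For $i\in A'$, the function $g_i$ can serve as a local coordinate. Hence $p$ has an open neighborhood $N_i\subset N$ for which $H_i=N_i\cap\{g_i>0\}$ is connected. The set $U$ consists of infeasible points and accumulates at $p$, so it meets some $H_i$. This $H_i$ misses $F$ and hence $\partial U$. Therefore $H_i\subset U$, and $f\ge f(p)$ on $H_i$.

It follows that $\nabla g_i(p)\cdot d>0$ implies $\nabla f(p)\cdot d\ge0$. Thus $\nabla f(p)$ is a non-negative multiple of $\nabla g_i(p)$, and $p$ is a KKT point.

Now let $p$ be a local maximizer. Using $f$ as a local coordinate, choose an open neighborhood $N_0\subset N$ of $p$ such that $H_0=N_0\cap\{f>f(p)\}$ is connected, misses $F$, and is dense in $N_0\cap\{f\ge f(p)\}$. The nonempty open set $U\cap N_0$ lies in $\{f\ge f(p)\}$, so it meets $H_0$. As before, $H_0\subset U$. Taking closures proves the last statement. ∎

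### 5.2 Optimality on a component

**Theorem 3.** *Let $n=2$ and let $f$ be pseudoconcave. Suppose that every feasible point is regular and every KKT point is a local maximizer. Then every local maximizer maximizes $f$ on its connected component of $F$.*

*Proof.* Suppose that a local maximizer $x$ and a point $y$ lie in the same component, with $f(y)>f(x)$. By Lemma 3 they are joined by an arc $\gamma\subset F$.

We have $f>f(x)$ on $(x,y]$, so the points of $(x,y]$ near $x$ are infeasible. Replace $y$ by the first point of $(x,y]$ that lies on $\gamma$, and replace $\gamma$ by the corresponding subarc. Then $\gamma\cup[x,y]$ is a Jordan curve. Let $D$ be its bounded interior, and put $U=D\setminus F$. The set $U$ is bounded and open, and

$$
\partial U\subset F\cup[x,y]. \tag{4}
$$

The infeasible points of $[x,y]$ lie in $\partial D$ and hence in $\operatorname{cl}U$. In particular, $x\in\operatorname{cl}U$. Define

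$$
c=\min_{\operatorname{cl}U}f\le f(x),\qquad \Lambda=\{f=c\},\qquad K=\{f>c\},\qquad M=\Lambda\cap\operatorname{cl}U.
$$

Since $c<f(y)$, pseudoconcavity gives $\nabla f\ne0$ on $\Lambda$. So $\Lambda$ is a $C^1$ curve, and it is the boundary of the nonempty open convex set $K$.

**The set $M\setminus\{x\}$ is open and closed in $\Lambda\setminus\{x\}$.** It is closed there because $M$ is compact. Let $p\in M\setminus\{x\}$. Then $p\notin U$, because $\nabla f(p)\ne0$. Also $p\notin[x,y]$, because $f>c$ on $(x,y]$. By (4), $p$ is feasible and satisfies the hypotheses of Lemma 5. It is therefore a KKT point, and hence a local maximizer. The same lemma now shows that $M$ contains a neighborhood of $p$ in $\Lambda$.

**The set $M\setminus\{x\}$ is nonempty.** This is clear if $c<f(x)$, so suppose that $c=f(x)$. Take an open disc $N$ centered at $x$ with $y\notin N$ and $N\cap K\cap F=\emptyset$. Removing the line $L$ through $x$ and $y$ splits $N\cap K$ into two open convex sets $K_1$ and $K_2$. By (4), neither meets $\partial U$.

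The open set $N\cap K$ contains infeasible points of $(x,y]$, so it meets $U$. Since $U$ is open, it meets one of the two parts, say $K_1$. Then $K_1\subset U$.

The curve $\Lambda$ crosses $L$ transversally at $x$, because $\nabla f(x)\cdot(y-x)>0$. It therefore has points in $N$ strictly on the same side of $L$ as $K_1$. These points lie in $\operatorname{cl}K_1$, and so in $M\setminus\{x\}$.

**The contradiction.** It follows that the compact set $M$ contains a component of $\Lambda\setminus\{x\}$. The boundary of an unbounded open convex proper subset of the plane consists of one or two curves, each tending to infinity in both directions. If $K$ were unbounded, all components of $\Lambda\setminus\{x\}$ would thus be unbounded.

Hence $K$ is bounded, $\Lambda$ is a Jordan curve, and $M=\Lambda$. Every point of $\Lambda$ is then a local maximizer, so $F\cap K$ is both open and closed in $F$. It contains $y$ and therefore contains $\gamma$. By convexity, $\operatorname{cl}D\subset\operatorname{conv}\gamma\subset K$. This is impossible, since the nonempty set $M$ lies in $\operatorname{cl}D$ and misses $K$. ∎

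## 6 Kuhn–Tucker invexity in every dimension

### 6.1 The main theorem

**Theorem 4.** *Let $n\ge2$, let $f,g_1,\dots,g_m$ be continuously differentiable, and let $f$ be pseudoconcave. Suppose that each feasible point satisfies (R1) or (R2). If $n\ge3$, suppose also that every $F_t$ is bounded.*

1. *If (NLP) is boundary-invex, then every KKT point and every local maximizer maximizes $f$ on its connected component of $F$.*
2. *If $F$ is connected, then (NLP) is KT-invex if and only if it is boundary-invex.*

*Proof.* By Lemma 1, boundary-invexity makes every KKT point a local maximizer. Statement 1 then follows from Theorem 3 for $n=2$ and from Theorem 2 for $n\ge3$. It gives sufficiency in statement 2, and Lemma 1 gives necessity. ∎

### 6.2 Sharpness

Each of the following examples has a linear objective, polynomial constraints and a connected feasible set. None is KT-invex.

**Example 1 (order $n-2$ is not enough).** For $n\ge3$, take variables $u,y_1,\dots,y_{n-1}$ and consider

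$$
\max\ \sum_jy_j\quad\text{s.t.}\quad -1\le y_1\le u^2,\quad -1\le y_j\le0\ \ (j\ge2),\quad -1\le u\le2.
$$

The feasible set is compact. It is connected, since all $y_j$ can be lowered to $-1$. At most one bound on each variable is active, and LICQ holds everywhere.

At any KKT point, all $n-1$ upper bounds on the $y_j$ have positive multipliers. The problem is therefore boundary-invex of order $n-2$. However, the point with $u=-1$, $y_1=1$ and $y_j=0$ for $j\ge2$ is a KKT point of value $1$, while the maximum is $4$.

In particular, the single-constraint condition of [4] is no longer sufficient in three dimensions.

**Example 2 (the regularity conditions).** For $n\ge2$, take variables $u,y,z_1,\dots,z_{n-2}$ and consider

$$
\max\ y\quad\text{s.t.}\quad y^3-u^2+\sum_jz_j\le0,\quad z\ge0,\quad y\ge-1,\quad-1\le u\le8.
$$

The feasible set is compact. It is connected, since $z$ can be lowered to $0$ and then $y$ to $-1$.

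LICQ holds except at the origin. Indeed, suppose that the first constraint is active at another point. Then either some $z_j>0$, or $z=0$ and $y>0$. In both cases its gradient has a nonzero entry in a coordinate whose bounds are inactive.

At the origin $n-1$ constraints are active, and any $n-2$ of their gradients are linearly independent. The linearized cone is $\{z=0\}$. Every direction in this cone with nonzero $u$-component is feasible, so the tangent cone equals the linearized cone. This is Abadie's constraint qualification [1].

At a KKT point, the equation for $y$ forces $y\neq0$ and a positive multiplier on the first constraint. The equations for $z$ then force $z=0$, so $u^2=y^3>0$. The equation for $u$ forces a bound on $u$ to be active. Thus the KKT points are $(u,y,z)=(-1,1,0)$ and $(8,4,0)$.

Each has unique multipliers, $n$ of which are positive, so the problem is boundary-invex. The first point is not a global maximizer. Hence, even at a single point, (R1) cannot be weakened to Abadie's condition, and $n-1$ cannot be lowered to $n-2$ in (R2).

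**Example 3 (boundedness for $n\ge3$).** Let $q(u,v)=u^2(1+v)^3+v^2$. This is a classical example of the type studied by Calvert and Vamanamurthy [5]. Its only critical point is the origin, which is a strict local minimizer, and $q(3,-2)=-5$. With $z\in\mathbb R^{n-3}$, consider

$$
\max\ y\quad\text{s.t.}\quad y+q(u,v)+\|z\|^2\le0,\quad y\le1.
$$

The feasible set is the hypograph of a continuous function, so it is connected. Both constraint gradients are nonzero. When both constraints are active we have $q<0$, so $\nabla q\ne0$. Thus LICQ holds everywhere.

The KKT points are the origin and the feasible points with $y=1$. All are local maximizers, so the problem is boundary-invex by Lemma 1. The origin is not a global maximizer.

Maximizing $-q$ over $\mathbb R^2$ shows in the same way that pseudoconcavity cannot be omitted from Theorem 3.

**Remark 1.** For fixed $n$, Definition 2 involves $O(m^{n-1})$ auxiliary problems. When $n$ is part of the input, deciding boundary-invexity is coNP-hard, even for compact connected problems satisfying LICQ. For a symmetric rational matrix $Q$, put $L=1+\max_{i,j}|Q_{ij}|$ and consider

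$$
\max\ y\quad\text{s.t.}\quad -L\le y\le-x^TQx,\quad x\ge0,\quad\sum_ix_i\le1.
$$

The origin is a KKT point. At any KKT point, taking the inner product of the equations for $x$ with $x$ gives $y=-x^TQx\ge0$. So the problem is KT-invex, and by Theorem 4 boundary-invex, exactly when $Q$ is copositive. Deciding copositivity is coNP-complete [15].

## 7 Applications

### 7.1 Connectedness of the feasible set

Theorem 2 allows connectedness to be established by local tests, adding one constraint at a time. Put $F^j=\{x:g_1(x)\le0,\dots,g_j(x)\le0\}$.

**Corollary 2.** *Suppose that $F$ is nonempty and that $F^k$ is compact and connected for some $k$. For each $j=k,\dots,m-1$, suppose that:*

1. *every point of $F^j$ is regular for the system $g_1,\dots,g_j$;*
2. *every KKT point of $\min\{g_{j+1}(x):x\in F^j\}$ with $g_{j+1}(x)>0$ is a local minimizer of that problem.*

*Then $F$ is connected.*

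*Proof.* Assume that $F^j$ is connected, and maximize the $C^1$ function $\varphi=-(g_{j+1}^+)^2$ over $F^j$. KKT points with $g_{j+1}\le0$ are global maximizers. The remaining KKT points are those in hypothesis 2, so they are local maximizers. By Theorem 2, the set $F^{j+1}=F^j\cap\{\varphi\ge0\}$ is connected. ∎

A natural starting set $F^k$ is the one defined by the variable bounds and the other convex constraints.

### 7.2 Reverse convex programs

For the following class, the characterization involves only first-order conditions.

**Corollary 3.** *Let $f$ be affine, and let each $g_i$ be affine or strictly concave. Suppose that $F$ is compact and connected and that LICQ holds on $F$. Then (NLP) is KT-invex if and only if every KKT point with a positive multiplier on a strictly concave constraint has $n$ positive multipliers.*

*Proof.* The stated condition makes property 1 or 2 hold at every point examined in Definition 2. It is therefore sufficient, by Theorem 4.

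Conversely, let $x$ be a KKT point whose set $I$ of positive multipliers has at most $n-1$ elements and contains the index $i$ of a strictly concave constraint. By LICQ, there is $d\ne0$ with $\nabla g_j(x)\cdot d=0$ for $j\in I$ and $\nabla g_j(x)\cdot d\le0$ for $j\in A(x)$. There is also $d'$ with $\nabla g_i(x)\cdot d'=1$ and $\nabla g_j(x)\cdot d'=0$ for the other active $j$.

Strict concavity gives $g_i(x+\tau d)<0$ for $\tau>0$. Choose $\tau>0$ small, and then $\tau'>0$ small enough that $g_i(x+\tau d+\tau'd')<0$. The other active constraints hold at this point by concavity, and the inactive ones by continuity. Its objective value is $f(x)+\mu_i\tau'>f(x)$, so the problem is not KT-invex. ∎

### 7.3 Optimal Power Flow

The one-line model of [4, Model 2] has a single complex variable $W$. Its data include a fixed squared voltage $w>0$ and a line admittance $Y=\mathsf g+\mathrm i\,\mathsf b\ne0$. The two power flows are

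$$
S_{12}=\overline Y\,(w-W),\qquad S_{21}=\overline Y\,\overline W\,(W-w)/w.
$$

The constraints bound $|W|^2$ and the real and imaginary parts of both flows. They also include positive upper bounds on $|S_{12}|^2$ and $|S_{21}|^2$, and two linear angle limits.

Bestuzheva and Hijazi study boundary-invexity of this model for angle limits within $\pm\pi/6$ and voltage magnitudes in $[0.95,1.05]$. Passing to KT-invexity through their theorem requires LICQ. This fails, for instance, whenever an injection is fixed by equal lower and upper bounds.

**Corollary 4.** *Under these limits, every feasible point of the one-line model satisfies (R2). If the cost is convex in $W$ and the feasible set is connected, then the model is KT-invex if and only if it is boundary-invex.*

*Proof.* Feasible points satisfy $\operatorname{Re}W\ge0.95\sqrt w\cos(\pi/6)>w/2$. We check that no active gradient vanishes there.

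- The angle constraints and the real and imaginary parts of $S_{12}$ are nonconstant affine functions.
- The gradient of $|W|^2$ vanishes only at $W=0$.
- The gradient of $\operatorname{Re}S_{21}$ is $\big(\mathsf g(2\operatorname{Re}W/w-1),\ 2\mathsf g\operatorname{Im}W/w+\mathsf b\big)$. Its first entry is nonzero if $\mathsf g\ne0$, and its second is nonzero if $\mathsf g=0$. The same argument applies to $\operatorname{Im}S_{21}$, with $(\mathsf g,\mathsf b)$ replaced by $(-\mathsf b,\mathsf g)$.
- The functions $|S_{12}|^2$ and $|S_{21}|^2$ are positive multiples of $|W-w|^2$ and $|W(W-w)|^2$. Their gradients can vanish only at their zeros, where the limits are inactive, or at the infeasible point $W=w/2$.

Theorem 4 now applies to the negative of the cost. ∎

## 8 Conclusion

Under the hypotheses of Theorem 4, KT-invexity of a connected problem in $n$ variables is decided by local optimality at the stationary points of subsystems with at most $n-1$ constraints. A local error bound, or MFCQ for subsystems of that size, provides enough regularity. The plane is the only dimension $n\ge2$ in which no condition at infinity is required. It remains to identify power networks with many buses for which the conditions of Definition 2 can be verified directly from the data.

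## References

1. J. Abadie, On the Kuhn–Tucker theorem, in *Nonlinear Programming*, North-Holland, 1967.
2. A. Ambrosetti and P. H. Rabinowitz, Dual variational methods in critical point theory and applications, *J. Funct. Anal.* 14 (1973), 349–381.
3. R. Andreani, G. Haeser and J. M. Martínez, On sequential optimality conditions for smooth constrained optimization, *Optimization* 60 (2011), 627–641.
4. K. Bestuzheva and H. Hijazi, Invex optimization revisited, arXiv:1707.01554, 2017.
5. B. Calvert and M. K. Vamanamurthy, Local and global extrema for functions of several variables, *J. Austral. Math. Soc. Ser. A* 29 (1980), 362–368.
6. J. Guddat and H. Th. Jongen, Structural stability in nonlinear optimization, *Optimization* 18 (1987), 617–631.
7. J. Guddat, H. Th. Jongen and J.-J. Rückmann, On stability and stationary points in nonlinear optimization, *J. Austral. Math. Soc. Ser. B* 28 (1986), 36–56.
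8. M. A. Hanson, On sufficiency of the Kuhn–Tucker conditions, *J. Math. Anal. Appl.* 80 (1981), 545–550.
9. H. Th. Jongen, P. Jonker and F. Twilt, *Nonlinear Optimization in $\mathbb R^n$, I: Morse Theory, Chebyshev Approximation*, Peter Lang, 1983.
10. G. Katriel, Mountain pass theorems and global homeomorphism theorems, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 11 (1994), 189–209.
11. K. Kuratowski, *Topology*, Vol. II, Academic Press, 1968.
12. O. L. Mangasarian, Pseudo-convex functions, *J. SIAM Control Ser. A* 3 (1965), 281–290.
13. D. H. Martin, The essence of invexity, *J. Optim. Theory Appl.* 47 (1985), 65–76.
14. E. J. McShane, The Lagrange multiplier rule, *Amer. Math. Monthly* 80 (1973), 922–925.
15. K. G. Murty and S. N. Kabadi, Some NP-complete problems in quadratic and nonlinear programming, *Math. Programming* 39 (1987), 117–129.
16. A. Nishioka and Y. Kanno, A class of nonconvex semidefinite programming in which every KKT point is globally optimal, arXiv:2506.16739, 2025.
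17. P. Pucci and J. Serrin, Extensions of the mountain pass theorem, *J. Funct. Anal.* 59 (1984), 185–210.
18. S. M. Robinson, Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems, *SIAM J. Numer. Anal.* 13 (1976), 497–513.
19. V. Thoma, Z. Shen and N. He, On the connectedness of sublevel sets in invex optimization, arXiv:2604.12045, 2026.
20. F. Zhou and S. H. Low, Conditions for exact convex relaxation and no spurious local optima, arXiv:2102.11946, 2021.
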